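# Limits of Data-independent Correlated Noise for Private Quadratic Objectives in Cloud-based Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how well a cloud can hide a quadratic objective function by adding noise to the public multipliers of a regularized primal-dual algorithm. The noise is independent of the private data, but may be correlated over time in any way. For one scalar agent with private curvature and slope, one constraint, and stepsizes of order $t^{-c_1}$ with $1/3<c_1<1$, we show that $\varepsilon$-differential privacy for $T$ iterations forces some iterate to have mean-square error $\exp(\Omega(T^{3(1-c_1)/2}/\sqrt\varepsilon))$. This holds for large $T$, when the optimum is far enough from the boundaries of the primal and dual sets. A new mechanism attains this order of exponent for the algorithm without projections. We then consider a public list of $K\ge3$ strongly convex quadratic objectives and a fixed initial condition. If $e^\varepsilon+K(K-1)\delta>(K-1)^2$, correlated noise gives $(\varepsilon,\delta)$-privacy for all time, with error bounded in probability independently of the size of the sets. If the inequality is reversed, this is impossible on an example with two constraints.**

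## I. Introduction

Agents that share constraints are often coordinated by a server that broadcasts Lagrange multipliers. The broadcasts reflect the agents' data, which has led to differentially private versions of such algorithms [1], [2], [3].

Objective functions are hard to protect because they enter every iteration. Nozari, Tallapragada and Cortés [4, Prop. IV.2] proved, under mild conditions, that independent Laplace or Gaussian message noise of polynomially decaying scale cannot make an asymptotically stable algorithm private for all time. Wang, Hale, Egerstedt and Dullerud [1] proposed to avoid this obstacle with noise that is correlated over time. For linear objectives and one constraint, they state a loss bound that is polynomial in the horizon and independent of the feasible sets. They also assert that their results carry over to smooth Lipschitz objectives.

Correlated noise has since been proved to outperform independent noise in private learning [5], and noise has been designed to hinder system identification [6]. To our knowledge, it has remained open what arbitrary correlation can achieve when the noise circulates in a feedback loop whose dynamics are themselves private.

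In this work, we answer this question for quadratic objectives, in the sense of the following two results. Both concern noise that is independent of the data.

- *The loss is exponential in a power of the horizon.* Let $\tau=T\gamma_T$, where $\gamma_T$ is the last stepsize. On a scalar problem with curvature in $[1,2]$, slope in a unit interval and sufficiently distant boundaries, the logarithm of the loss is $\Omega(\min\{\tau^{3/2}/\sqrt\varepsilon,T\})$ (Theorem 3). Without projections, $O(\min\{\tau^{3/2}/\sqrt\varepsilon,T\ln T\})$ is attainable (Theorem 4). Thus no choice of correlation extends a polynomial, size-independent bound on the mean-square error to smooth objectives.
- *Finitely many candidates have an exact threshold.* For $K$ candidates, consider error that is bounded in probability uniformly in the horizon and the size of the sets. This is always attainable above the curve $e^\varepsilon+K(K-1)\delta=(K-1)^2$, and in general not below it (Theorems 6 and 7). For $\delta=0$ the threshold is $\varepsilon=2\ln(K-1)$.

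In contrast to [4, Prop. IV.2], which covers more algorithms, our lower bounds hold at finite horizons and assume nothing about the distribution, decay or correlation of the noise.

Several ingredients are borrowed. Theorem 3 is a packing argument in the manner of [7], applied to sets of noise sequences. The contraction it exploits is related to the Jacobian term in objective perturbation [8]. Theorem 4 uses the tolerance of heavy-tailed densities to rescaling, as in [9]. Theorem 6 adapts the ping-pong construction behind paradoxical decompositions [10], and Theorem 7 weights an orbit exponentially, as in [11].

Sections II and III set up the algorithm and the privacy requirement. Section IV treats one constraint, Section V derives the threshold, and Section VI concludes.

## II. Problem Formulation

### A. Notations

We write $[K]=\{1,\dots,K\}$ and $|\cdot|$ for the Euclidean norm. For a sequence, $\|y\|_\infty=\sup_t|y(t)|$, taken over the horizon under consideration. The symbol $\mathbf 1$ denotes a vector or a sequence of ones, and $\Pi$ denotes Euclidean projection.

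### B. Cloud-based Optimization

Let $x\in\mathcal X$ be the ensemble state, $f$ the sum of the agents' objectives, and $Bx\le0$ the $M$ global constraints. With noise $v$, the algorithm of [1] is

$$
\begin{aligned}
x(t)&=\Pi_{\mathcal X}\big[\rho_tx(t-1)-\gamma_t\big(\nabla f(x(t-1))+B^{\mathrm T}\mu(t-1)\big)\big],\\
\mu(t)&=\Pi_{\mathbb R^M_{\ge0}}\big[\rho_t\mu(t-1)+\gamma_tBx(t-1)\big]+v(t).
\end{aligned}\tag{1}
$$

Here $\rho_t=1-\alpha_t\gamma_t$, $\gamma_t=\gamma_1t^{-c_1}$ and $\alpha_t=\alpha_1t^{-c_2}$, where $\alpha_1,\gamma_1>0$, $c_1>c_2>0$ and $c_1+c_2<1$. We assume $\alpha_1\gamma_1<1$, so that $0<\rho_1\le\rho_t<1$. For a horizon $T$, put

$$\tau=T\gamma_T,\qquad S=\sum_{t=1}^T\gamma_t,\qquad\text{so that}\qquad \tau\le S\le\frac{\tau}{1-c_1}.$$

The public sequence $\mu$ is the *transcript*. Fix $f$ and the initial condition. Given a transcript, the first line of (1) determines $x$ and the second determines $v$. Hence noise sequences and transcripts are in continuous one-to-one correspondence.

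### C. Quadratic Problems

Let $H$ be symmetric positive definite and let $B$ have full row rank. The *quadratic problem of size $R$* has

$$f(x)=\tfrac12x^{\mathrm T}Hx+(a-RB^{\mathrm T}\mathbf 1)^{\mathrm T}x,\quad \mathcal X=[-R,R]^n,\quad x(0)=0,\quad\mu(0)=R\mathbf 1.$$

For large $R$, its optimal multiplier is $\mu^*=R\mathbf 1+m^*$, where $m^*$ and the optimal state do not depend on $R$. So the algorithm starts within a constant distance of the optimum, and $R$ measures the distance to the boundaries.

Set $m=\mu-R\mathbf 1$ and $u(t)=v(t)/\gamma_t-\alpha_tR\mathbf 1$. While the projections are inactive, (1) becomes

$$
\begin{aligned}
x(t)&=\rho_tx(t-1)-\gamma_t\big(Hx(t-1)+a+B^{\mathrm T}m(t-1)\big),\\
m(t)&=\rho_tm(t-1)+\gamma_t\big(Bx(t-1)+u(t)\big),
\end{aligned}\tag{2}
$$

with $x(0)=0$ and $m(0)=0$. By *size $R=\infty$* we mean (2) itself, with $\mu=m$ and $v(t)=\gamma_tu(t)$. This is the algorithm without projections, for the constraints $Bx=0$.

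*Lemma 1:* There is a constant $C$, independent of $T$ and $R$ and uniform on compact sets of $(H,a)$, such that every solution of (2) satisfies

$$\|x\|_\infty\le C(1+\|m\|_\infty),\qquad\|m\|_\infty\le C(1+\|u\|_\infty).$$

If $1+\|m\|_\infty\le R/C$, this solution is also a run of (1).

*Proof:* Let $A$ be either $H$ or $\begin{bmatrix}H&B^{\mathrm T}\\-B&0\end{bmatrix}$. Its eigenvalues have positive real part. In the second case, the real part for a unit eigenvector $(x,m)$ is $\bar x^{\mathrm T}Hx$, and $x=0$ would force $B^{\mathrm T}m=0$, hence $m=0$.

By Lyapunov's theorem, there are an inner product and a $c>0$ with $\langle y,Ay\rangle\ge2c\langle y,y\rangle$, valid also for all nearby matrices. In this norm, $\|\rho_tI-\gamma_tA\|\le1-c\gamma_t$ for all large $t$. Both bounds follow by induction, since the finitely many early steps change only the constant.

Finally, if $(1+\|m\|_\infty)/R$ is small enough, then $x(t)\in\mathcal X$ and $\rho_t(R\mathbf 1+m(t-1))+\gamma_tBx(t-1)\ge0$ for all $t$. Neither projection then acts. ∎

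## III. Differential Privacy

### A. Noise-adding Mechanisms

The objective depends on a private parameter $\theta$ in a metric space $(\Theta,d)$. A *noise-adding mechanism* is any probability law for the entire sequence $v$ that does not depend on $\theta$. It may depend on the public description of the problem, including $\Theta$, $T$, $R$ and the initial condition, and it need not have zero mean. Let $\mathbb P_\theta$ be the resulting law of the transcript.

*Definition 1:* The mechanism is $(\varepsilon,\delta)$-differentially private if

$$\mathbb P_\theta[\mathcal O]\le e^{\varepsilon d(\theta,\theta')}\mathbb P_{\theta'}[\mathcal O]+\delta$$

for all $\theta,\theta'\in\Theta$ and all Borel sets $\mathcal O$. It is $\varepsilon$-differentially private if this holds with $\delta=0$.

Our lower bounds use a single agent, so all objectives are adjacent. Definition 1 is then [1, Definition 2] for one initial condition.

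### B. Loss of Performance

*Definition 2:* The loss of a mechanism is

$$\Lambda=\sup_{\theta\in\Theta}\ \max_{t\le T}\ \mathbb E_\theta|\mu(t)-\mu_\theta^*|^2.$$

The loss in [1] is a variance. We include the bias because, for compact $\mathcal X$, a very negative constant $v$ makes the transcript deterministic and independent of $f$, which gives perfect privacy with zero variance. For $R=\infty$, compact $\Theta$ and zero-mean noise, Lemma 1 shows that $\Lambda$ exceeds the largest variance by at most a constant.

## IV. Trade-off between Privacy and Performance

In this section there is one scalar agent, with $B=1$, $H=h$ and

$$\theta=(h,a)\in\Theta=[1,2]\times[0,1],\qquad d(\theta,\theta')=|h-h'|+|a-a'|.$$

Here $m^*=-a$. The problem is easy for objective perturbation [4]: add Laplace noise to $\theta$, project onto $\Theta$, and run the algorithm with $u=0$. By Lemma 1, the loss is bounded uniformly in $T$ and in large $R$. The cost found below is therefore due to the noise-adding architecture.

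### A. Response to Perturbation on the Objective Function

On sequences $y=(y(0),\dots,y(T))$, define the operator $J$ by

$$(Jy)(0)=0,\qquad(Jy)(t)=\rho_t(Jy)(t-1)+\gamma_ty(t-1).$$

Since $J^{T+1}=0$, the operator $F(J)$ is defined for every power series $F(\zeta)=\sum_kF_k\zeta^k$.

We describe the noise by its accumulation $z$, where $z(0)=0$ and $z(t)=\rho_tz(t-1)+\gamma_tu(t)$. Then (2) reads $x=-J(hx+a\mathbf 1+m)$ and $m=Jx+z$. Eliminating $x$ gives

$$z+a\mathbf 1=\Phi_h(J)(m+a\mathbf 1),\qquad\Phi_h(\zeta)=1+\frac{\zeta^2}{1+h\zeta}.\tag{3}$$

For a fixed transcript, changing $a$ translates $z$ along a fixed sequence. One Laplace variable can hide such a change, which is the idea of [1]. Changing $h$, however, multiplies $z+a\mathbf 1$ by an operator.

To measure these effects, for $L,\lambda>0$ put

$$\omega_t=\prod_{s=1}^t(1+L\gamma_s),\qquad\|y\|_L=\max_t\frac{|y(t)|}{\omega_t},\qquad|F|_L=\sum_k|F_k|L^{-k},$$

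$$\varphi_t=\prod_{s=1}^t(\rho_s+\lambda\gamma_s)^{-1},\qquad\widehat y(\lambda)=\sum_{t=1}^T\gamma_t\varphi_t\,y(t-1).$$

The norm $|\cdot|_L$ is submultiplicative, and $\|y\|_L\le\|y\|_\infty\le e^{LS}\|y\|_L$. The map $y\mapsto\widehat y$ is a Laplace transform adapted to the stepsizes.

*Lemma 2:* We have $\|F(J)y\|_L\le|F|_L\|y\|_L$ and

$$\lambda\widehat{Jy}=\widehat y-\varphi_T\,(Jy)(T).\tag{4}$$

If $\max\{1,\alpha_1\}\le L\le1/\gamma_T$, $\lambda\ge4L$ and $|F|_L<\infty$, then $|\widehat y|\le\|y\|_L$ and

$$\big|\widehat{F(J)y}-F(1/\lambda)\,\widehat y\,\big|\le e^{-L\tau/2}|F|_L\|y\|_L.\tag{5}$$

*Proof:* Since $\sum_{s\le t}\gamma_s\omega_{s-1}=(\omega_t-1)/L$, we have $\|Jy\|_L\le\|y\|_L/L$, which gives the first claim. For (4), multiply the recursion for $Jy$ by $\varphi_t$, use $\rho_t\varphi_t=\varphi_{t-1}-\lambda\gamma_t\varphi_t$, and sum over $t$.

Under the further assumptions,

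$$\varphi_{t-1}\omega_{t-1}-\varphi_t\omega_t=(\lambda-\alpha_t-L)\gamma_t\varphi_t\omega_{t-1}\ge\gamma_t\varphi_t\omega_{t-1}.$$

Summing gives $|\widehat y|\le\|y\|_L$. Iterating (4) gives

$$\big|\widehat{J^ky}-\lambda^{-k}\widehat y\,\big|\le\varphi_T\omega_T\|y\|_L\sum_{i=1}^k\lambda^{i-k-1}L^{-i}\le\varphi_T\omega_TL^{-k}\|y\|_L.$$

Finally, $\varphi_T\omega_T\le\big(\frac{1+L\gamma_T}{1+3L\gamma_T}\big)^T\le e^{-L\tau/2}$, because $L\gamma_T\le1$. This proves (5). ∎

For $L\ge4$ and $h\in[1,2]$, geometric series give

$$|\Phi_h-1|_L\le2L^{-2},\qquad|1/\Phi_h|_L\le\tfrac87,\qquad|\partial_h\Phi_h/\Phi_h|_L\le5L^{-3}.\tag{6}$$

Together with (3), these imply

$$\|m\|_\infty\le e^{LS}(2\|z\|_L+1).\tag{7}$$

### B. Lower Bound on the Loss

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Fix $\varepsilon>0$ and the sequences $\alpha_t,\gamma_t$, let $T$ be sufficiently large, and put

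$$\Gamma=\min\{\tau^{3/2}/\sqrt\varepsilon,\ T\}.$$

If $e^{3\Gamma/(1-c_1)}\le R\le\infty$, then every $\varepsilon$-differentially private noise-adding mechanism for the scalar problem satisfies

$$\mathbb P_{(1,0)}\Big[\max_{t\le T}|\mu(t)-\mu^*|\le e^{c\Gamma}\Big]\le e^{-c\Gamma^2}.$$

In particular, $\Lambda\ge e^{c\Gamma}$.

*Proof:* We compose contractions and translations to produce many disjoint images of the set of noise sequences with small error. Privacy gives each image a minimum probability.

Let $c_0\in(0,1]$ be a small absolute constant, to be fixed at the end, and put

$$L=\lfloor c_0\Gamma/\tau\rfloor,\qquad N=\lfloor L\tau/8\rfloor,\qquad r=e^{N/1000}.$$

Then $L\le1/\gamma_T$ and $\varepsilon L^2\le c_0^2\tau$. As $T\to\infty$, we have $L\to\infty$, $L=o(N)$ and $N\sim c_0\Gamma/8$. Let $Q$ be the law of $z$, and let $p=\mathbb P_{(1,0)}[\|m\|_\infty\le r]$.

*Step 1: Two moves.* Let $E$ be a Borel set of noise sequences on which $\|z\|_L\le e^{3N}$. Let $\mathcal O$ be the set of transcripts that (3) assigns to $E$ at $\theta=(1,0)$. By (7), these satisfy $\|m\|_\infty\le3e^{2\Gamma/(1-c_1)}=o(R)$. By Lemma 1, for every $\theta\in\Theta$, the noise producing a transcript in $\mathcal O$ is then given by (3).

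Apply Definition 1 to $\mathcal O$, comparing $(1,0)$ with $(2,0)$, and with $(1,s)$ for $s\in[0,1]$. We obtain

$$Q[G_0(J)E]\ge e^{-\varepsilon}Q[E],\qquad Q[E+sD(J)\mathbf 1]\ge e^{-\varepsilon}Q[E],\tag{8}$$

where

$$G_0=\frac{\Phi_2}{\Phi_1}=\Big(1+\frac{\zeta^3}{(1+\zeta)^3}\Big)^{-1},\qquad D=\frac{\zeta^2}{1+\zeta}.$$

*Step 2: Composing the moves.* Put $G=G_0^{L^3}$. For large $L$, we have $|D|_L\le1$ and

$$|G|_L\le\big(1-(L-1)^{-3}\big)^{-L^3}\le e^2.$$

Let $E_*=\{\Phi_1(J)m:m(0)=0,\ \|m\|_\infty\le r\}$. Then $Q[E_*]=p$, and $\|z\|_L\le2r$ on $E_*$. For $\ell\le N$ and $s\in[0,1]^\ell$, define

$$P_s(y)=\sum_{j=0}^{\ell-1}s_jy^j,\qquad E_s=G(J)^NE_*+D(J)P_s(G(J))\mathbf 1.$$

By Horner's rule, $E_s$ is reached from $E_*$ by $NL^3$ multiplications and $\ell$ translations as in (8). On every intermediate set, $\|z\|_L\le e^{2N}(2r+N)\le e^{3N}$. Therefore

$$Q[E_s]\ge p\,e^{-2\varepsilon NL^3}.\tag{9}$$

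*Step 3: Separating the images.* We have $G(1/\lambda)=(1+(\lambda+1)^{-3})^{-L^3}$. Evaluating this at $\lambda+1=5L$ and $\lambda+1=6L$ shows that every $y$ in the fixed interval

$$I=[e^{-1/126},e^{-1/216}]$$

equals $G(1/\lambda)$ for some $\lambda\in[4L,6L]$. For this $\lambda$ and every $z\in E_s$, Lemma 2 gives

$$\big|\widehat z-D(1/\lambda)\widehat{\mathbf 1}\,P_s(y)\big|\le2re^{-N/216}+e^{3N-L\tau/2}\le3e^{-N/300}.$$

Also $\widehat{\mathbf 1}\ge\gamma_1\varphi_1\ge(\lambda+1/\gamma_1)^{-1}$, so $D(1/\lambda)\widehat{\mathbf 1}\ge(7L)^{-3}$. Hence, if $E_s$ meets $E_{s'}$,

$$\max_I|P_s-P_{s'}|\le6(7L)^3e^{-N/300}\le e^{-N/400}.\tag{10}$$

Let $P$ have degree less than $\ell$, where $\ell\ge2$. Lagrange interpolation at $\ell$ equally spaced points of $I$ bounds each coefficient of $P$ by $\max_I|P|$ times

$$\sum_{i=0}^{\ell-1}\frac{(2(\ell-1)/|I|)^{\ell-1}}{i!\,(\ell-1-i)!}\le C_I^\ell,\qquad C_I=4e/|I|.$$

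Take $\ell=\lfloor N/(1600\ln C_I)\rfloor$. Then (10) implies $\max_j|s_j-s_j'|<e^{-N/800}$. A grid of spacing $e^{-N/800}$ in $[0,1]^\ell$ thus gives at least $e^{\ell N/800}$ disjoint sets $E_s$.

*Step 4: Counting.* By (9),

$$p\le\exp(2\varepsilon NL^3-\ell N/800).$$

Since $\varepsilon L^3\le c_0^2L\tau\le9c_0^2N$, a small absolute $c_0$ ensures $2\varepsilon L^3\le\ell/1600$. Then $p\le e^{-\ell N/1600}$. Both $\ell$ and $N$ are of order $\Gamma$, so the probability bound follows. It implies $\Lambda\ge e^{2c\Gamma}/(2T)\ge e^{c\Gamma}$. ∎

### C. A Matching Noise-adding Mechanism

We expand the noise in the sequences $J^k\mathbf 1$ and let the scale of each coefficient depend on the earlier ones. For a polynomial $w$, let $w_{<k}$ and $w_{\le k}$ denote its truncations to the indicated degrees.

*Mechanism 1:* Put

$$L=30\sqrt{S/\varepsilon},\qquad k_0=\lceil11LS\rceil,\qquad L_k=L\max\{1,\sqrt{k/k_0}\}.$$

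Draw independent $\xi_1,\dots,\xi_T$ with density $\frac32(1+|\xi|)^{-4}$. Define $w(\zeta)=\sum_{k=1}^Tw_k\zeta^k$ recursively by

$$\sigma_k=L_k+|w_{<k}|_{L_k},\qquad w_k=L_k^k\,\sigma_k\,\xi_k.$$

Set $z=w(J)\mathbf 1$ and add the noise $v(t)=z(t)-\rho_tz(t-1)$.

*Theorem 4:* Let $R=\infty$, fix $\varepsilon>0$ and the sequences $\alpha_t,\gamma_t$, and let $T$ be sufficiently large. Mechanism 1 has zero mean, is $\varepsilon$-differentially private for the scalar problem, and satisfies

$$\ln\Lambda\le C\min\{\tau^{3/2}/\sqrt\varepsilon,\ T\ln T\},$$

where $C$ depends only on $c_1$. Consequently, for $R=\infty$ and $c_1>1/3$, the optimal loss among $\varepsilon$-differentially private noise-adding mechanisms is

$$\exp\Big(\Theta\big(\gamma_1^{3/2}\,T^{3(1-c_1)/2}/\sqrt\varepsilon\big)\Big).$$

*Proof:* For large $T$ we have $L\ge4$ and $k_0\le12LS$.

*Privacy.* The sequence $J^k\mathbf 1$ vanishes before time $k$ and is positive at time $k$. So every transcript is uniquely $\tilde m(J)\mathbf 1$, where $\tilde m$ is a polynomial of degree at most $T$ with no constant term. By (3),

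$$w\equiv\Phi_h\cdot(\tilde m+a)-a\pmod{\zeta^{T+1}}.$$

This map of coefficients is affine and triangular with unit diagonal. Hence the density of $\tilde m$ under $\theta$ is

$$q=\prod_{k=1}^T\frac{3}{2L_k^k\,\sigma_k(1+|\xi_k|)^4},$$

with $\sigma_k$ and $\xi_k$ computed from this $w$.

Fix $\tilde m$ and move $\theta$ along a segment with $|\dot h|+|\dot a|=1$. Then

$$\dot w\equiv\dot h\,\frac{\partial_h\Phi_h}{\Phi_h}(w+a)+\dot a\,(\Phi_h-1).$$

The series $\partial_h\Phi_h/\Phi_h$ has no constant term, so $\dot w_{\le k}$ involves only $w_{<k}$. By (6), $|\dot w_{\le k}|_{L_k}\le5L_k^{-3}\sigma_k$. Almost everywhere on the segment, it follows that

$$|\dot\sigma_k|\le5L_k^{-3}\sigma_k,\qquad|\dot\xi_k|\le5L_k^{-3}(1+|\xi_k|).$$

Thus $\ln q$ is Lipschitz in $\theta$, with constant at most

$$25\sum_kL_k^{-3}\le75k_0L^{-3}\le900S/L^2=\varepsilon.$$

*Performance.* Since $L_k$ is nondecreasing, $\sigma_{k+1}/L_{k+1}\le(1+|\xi_k|)\sigma_k/L_k$. Also $\sigma_1=L_1$ and $\mathbb E(1+|\xi_k|)^2=3$. Hence $(\mathbb Ew_k^2)^{1/2}\le L_k(2L_k)^k$, and $\mathbb Ew_k=0$ by symmetry.

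Expanding the recursion for $J$ gives $\|J^k\mathbf 1\|_\infty\le S^k/k!$. Therefore

$$\big(\mathbb E\|z\|_\infty^2\big)^{1/2}\le\sum_{k=1}^TL_k\frac{(2L_kS)^k}{k!}.\tag{11}$$

The terms with $k\le k_0$ sum to at most $Le^{2LS}$. For $k>k_0$ we have $L_k\le Lk/k_0$, so the $k$th term is at most $Lk(2eLS/k_0)^k\le Lk2^{-k}$. The sum is thus at most $3Le^{2LS}$. It is also $e^{O(T\ln T)}$, since $L_k$ and $S$ are polynomially bounded in $T$.

Apply (7) with weight parameter $4$, and note that $LS=30S^{3/2}/\sqrt\varepsilon$. This gives the bound on $\Lambda$. For $c_1>1/3$ we have $\tau^{3/2}=o(T)$, so Theorem 3 gives the last claim. ∎

For $c_1=1/2$, the value used in the simulations of [1], the optimal loss without projections is $\exp(\Theta(T^{3/4}/\sqrt\varepsilon))$.

## V. Privacy Threshold for Finitely Many Objective Functions

We now ask the cloud only to hide which of $K$ publicly listed objectives is in use. Thus $\Theta=[K]$ and $d(k,l)=1$ for $k\ne l$. We state errors in terms of $\|m\|_\infty$, which for large $R$ is within a constant of $\|\mu-\mu^*\|_\infty$.

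### A. An Estimator that Works for Every Noise Sequence

The lower bound rests on a fact about affine maps of the plane. Suppose that $w$ is arbitrary and unknown, $k$ is uniform on $[K]$, and an observer sees only $F_k^{-1}(w)$. For suitable maps, the observer can name $k$ with probability at least $1-1/K$.

*Lemma 5:* For each $K\ge3$ there are $\kappa\ge1$, maps $F_k(y)=A_ky+p_k$ of $\mathbb R^2$, and Lipschitz functions $\pi_k:\mathbb R^2\to[0,1]$, such that each $A_k$ is symmetric with eigenvalues $\kappa$ and $1/\kappa$, and

$$\sum_{k=1}^K\pi_k(y)\le1,\qquad\sum_{k=1}^K\pi_k(F_k^{-1}w)\ge K-1\qquad\text{for all }y,w\in\mathbb R^2.$$

*Proof:* Choose pairwise nonparallel unit vectors $\nu_1,\dots,\nu_K$, and let $\nu_k^\perp$ be their rotations by $90^\circ$. Define $w=F_k(y)$ by

$$\langle w,\nu_k\rangle=\kappa(\langle y,\nu_k\rangle-1),\qquad\langle y,\nu_k^\perp\rangle=\kappa(\langle w,\nu_k^\perp\rangle-1).\tag{12}$$

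There is $\eta\in(0,1]$ such that $\max\{|\langle y,\nu_k\rangle|,|\langle y,\nu_l\rangle|\}\ge\eta|y|$ for all $y$ and all $k\ne l$. Put $r_0=2/\eta$ and $|y|_+=\max\{|y|,r_0\}$. Call $k$ *active at $y$* if

$$|\langle y,\nu_k\rangle-1|\le2|y|_+/\kappa.$$

For large $\kappa$, two statements hold.

- If $|y|>r_0$, at most one index is active. Indeed, for $\kappa\ge4/\eta$, two active indices would give $\eta|y|\le1+\eta|y|/2$.
- If $|y|\le r_0$, at most two indices are active. The lines $\langle y,\nu_k\rangle=1$ are distinct tangents to the unit circle, so no three share a point. The statement follows by compactness of the disc.

Let $\psi(y,w)$ be the projection of $\frac12+\frac12\log_2(|y|_+/|w|_+)$ onto $[0,1]$. This function is Lipschitz, and $\psi(y,w)+\psi(w,y)=1$. Define $\pi_k(y)=\psi(y,F_ky)$.

If $\pi_k(y)>0$, then $|F_ky|<2|y|_+$, so $k$ is active by (12). If $|y|\le r_0$, then also $\pi_k(y)\le1/2$. The two statements above give $\sum_k\pi_k(y)\le1$.

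The same argument, with $\nu_k^\perp$ and the second equation of (12), gives $\sum_k\psi(w,F_k^{-1}w)\le1$. Since $\pi_k(F_k^{-1}w)=1-\psi(w,F_k^{-1}w)$, the lemma follows. ∎

*Theorem 6:* Fix $K\ge3$ and the sequences $\alpha_t,\gamma_t$. There are $K$ pairs $(H_k,a_k)$ for one agent in $\mathbb R^2$, with $B$ the identity, and constants $c,C>0$ with the following property. Let $C\le R\le\infty$ and $r=\min\{R/C,e^{c\tau}\}$. Every noise-adding mechanism that is $(\varepsilon,\delta)$-differentially private for $T$ iterations satisfies

$$\frac1K\sum_{k=1}^K\mathbb P_k\big[\|m\|_\infty>r\big]\ \ge\ \frac{(K-1)^2-e^\varepsilon-K(K-1)\delta}{K(e^\varepsilon+K-1)}-Ce^{-c\tau}.\tag{13}$$

*Proof:* We realize the maps of Lemma 5 through the transform of Section IV-A, applied to each coordinate. Identify scalars with multiples of the identity, and put

$$\lambda=\frac1{2\kappa},\qquad H_k=(A_k-\lambda)^{-1}-\lambda,\qquad a_k=(\lambda+H_k)p_k,\qquad c=\frac\lambda4.$$

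The eigenvalues of $H_k$ are $(\kappa-\lambda)^{-1}-\lambda$ and $2\kappa-\lambda$, both positive. Define

$$Y=\frac{\widehat m(\lambda)}{\widehat{\mathbf 1}(\lambda)},\qquad W=\frac1{\widehat{\mathbf 1}(\lambda)}\sum_{t=1}^T\gamma_t\varphi_tu(t).$$

The vector $Y$ is a function of the transcript, and $W$ is a function of the noise. Neither function depends on $k$.

Suppose that candidate $k$ is in use and $\|m\|_\infty\le r$. For large $C$, Lemma 1 shows that the run obeys (2). The summation that proved (4) gives

$$(\lambda+H_k)\widehat x=-a_k\widehat{\mathbf 1}-\widehat m-\varphi_Tx(T),\qquad\widehat{\mathbf 1}\,W=\lambda\widehat m-\widehat x+\varphi_Tm(T).$$

Eliminating $\widehat x$, we find

$$W-F_k(Y)=\frac{\varphi_T}{\widehat{\mathbf 1}}\big(m(T)+(\lambda+H_k)^{-1}x(T)\big).$$

Since $\alpha_t$ and $\gamma_t$ tend to zero, $\varphi_T=O(e^{-\lambda\tau/2})$. Moreover $\widehat{\mathbf 1}\ge\gamma_1\varphi_1$, and $|x(T)|=O(1+r)$ by Lemma 1. So the right-hand side is $O(e^{-c\tau})$.

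As $\pi_k\circ F_k^{-1}$ is Lipschitz, we may enlarge $C$ so that, under candidate $k$ and for every noise sequence,

$$\pi_k(Y)+\mathbb 1\{\|m\|_\infty>r\}\ge\pi_k(F_k^{-1}W)-Ce^{-c\tau}.$$

Let $\beta=\frac1K\sum_k\mathbb E_k\pi_k(Y)$. This is the success probability of the estimator that outputs $k$ with probability $\pi_k(Y)$. The law of $W$ is the same for all candidates, so Lemma 5 yields

$$\beta+\frac1K\sum_k\mathbb P_k[\|m\|_\infty>r]\ge\frac{K-1}K-Ce^{-c\tau}.\tag{14}$$

Applying Definition 1 to the level sets of $\pi_k(Y)$ gives $\mathbb E_k\pi_k(Y)\le e^\varepsilon\mathbb E_l\pi_k(Y)+\delta$. Sum over ordered pairs $k\ne l$, use $\sum_k\pi_k\le1$, and divide by $K$:

$$(K-1)\beta\le e^\varepsilon(1-\beta)+(K-1)\delta.$$

Thus $\beta\le(e^\varepsilon+(K-1)\delta)/(e^\varepsilon+K-1)$. Substituting in (14) gives (13). ∎

### B. A Matching Noise-adding Mechanism

Fix any $K\ge2$ differentiable objectives and an initial condition. Take a rooted infinite tree in which every vertex has exactly one incident edge of each color $k\in[K]$.

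Label the vertices at even depth by infinite noise sequences, and those at odd depth by infinite transcripts. We require that an edge of color $k$ joins a noise sequence to the transcript it produces in (1) under candidate $k$. By the correspondence in Section II-B, the label of the root determines all the labels, which need not be distinct. For quadratic problems we label the root by $u=0$.

*Mechanism 2:* Fix $b>(K-1)^2$. Draw a vertex of even depth, giving each vertex at depth $2j$ probability proportional to $b^{-j}$. Add its label as the noise.

For $j\ge1$ there are $K(K-1)^{2j-1}$ vertices at depth $2j$, so the total weight $Z$ is finite.

*Theorem 7:* Suppose that $e^\varepsilon+K(K-1)\delta>(K-1)^2$. For a suitable $b$ depending only on $K,\varepsilon,\delta$, Mechanism 2 is $(\varepsilon,\delta)$-differentially private over the infinite horizon. If the candidates are quadratic problems $(H_k,a_k)$ with a common $B$ and size $R\le\infty$, there are $c,C>0$, independent of $R$, such that

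$$\mathbb P_k\Big[\sup_{t\ge0}|m(t)|>r\Big]\le Cr^{-c}\qquad\text{for all }k\in[K]\text{ and }1\le r\le R.\tag{15}$$

*Proof: Privacy.* Under candidate $k$, the transcript is the label of the color-$k$ neighbor of the drawn vertex. It suffices to show that releasing this neighbor is private.

Let $o$ be a vertex at depth $2j+1$, and let $\chi(o)$ be the color of the edge to its parent. Under candidate $k$, the probability of releasing $o$ is

$$Z^{-1}b^{-j-1}\times\begin{cases}b,&\chi(o)=k,\\1,&\chi(o)\ne k.\end{cases}$$

By symmetry, each value of $\chi$ occurs equally often at each depth. So $\chi$ equals $k$ with probability $b/(b+K-1)$ and each other color with probability $1/(b+K-1)$. Given $\chi$, the law of $o$ does not depend on $k$.

The release is therefore a post-processing of $K$-ary randomized response [12]. It is $(\varepsilon,\delta)$-private whenever $b-e^\varepsilon\le\delta(b+K-1)$. By hypothesis, this inequality is strict at $b=(K-1)^2$, so it holds for some larger $b$.

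*Performance.* First compute the labels using (2). Suppose that $u$ and $u'$ produce the same transcript under two candidates, with states $x$ and $x'$. Then

$$u'(t)-u(t)=B\big(x(t-1)-x'(t-1)\big).$$

By Lemma 1, $1+\|u\|_\infty$ therefore grows by at most a constant factor over any two consecutive edges. So there is $C_1>1$ such that every transcript at depth $2j+1$ has $1+\|m\|_\infty\le C_1^{j+1}$. After enlarging $C_1$, Lemma 1 also shows that the labels from (1) and (2) agree up to this depth whenever $C_1^{j+2}\le R$.

The released vertex has depth greater than $2j+1$ with probability $O\big(((K-1)^2/b)^j\big)$. Taking the largest $j$ with $C_1^{j+2}\le r$ proves (15). If no such $j\ge0$ exists, (15) holds by enlarging $C$. ∎

The two theorems meet at the same curve. Above it, the probability of an error larger than $r$ tends to zero as $r\to\infty$, uniformly in $T$ and in $R\ge r$. Below it, on the example of Theorem 6, a fixed positive lower bound on this probability holds for every $r$, for some candidate, once $T$ and $R$ are large. In this sense, two quadratic objectives can always be hidden from each other at any $\varepsilon>0$ with $\delta=0$, while three can require $\varepsilon\ge\ln4$.

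## VI. Conclusion

We studied how far the correlated-noise approach of [1] extends to objectives with private curvature. With one constraint and distant boundaries, pure privacy forces a loss exponential in a power of the horizon. For $c_1>1/3$, we determined the order of the exponent for the algorithm without projections. For a finite list of quadratic objectives, we found the worst-case privacy threshold for uniformly bounded error, which two constraints already attain.

The lower bounds rely on the noise being independent of the data. They do not apply to a cloud that adapts its noise to the multipliers it has published, or to linear objectives. Whether the exponent of Theorem 4 can be attained with pure privacy in the presence of projections remains open.
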